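\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[The largest duality gap of a cost]{The largest duality gap of a cost\\ in mass transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which costs satisfy Monge-Kantorovich duality when no marginal is assumed perfect. Let $c$ be a real measurable function on the product of $n\ge 2$ arbitrary probability spaces, bounded below by a sum of integrable functions of one variable. We prove that the duality gap is at most a number $\delta(c)$ which depends on neither the marginals nor the $\sigma$-fields. For $n=2$, it is the supremum of $s-r$ over the uncountable families $(x_t,y_t)$ such that $c(x_t,y_t)\le r<s\le c(x_t,y_u)$ for $t\ne u$. If $c$ is Borel and bounded below on a product of Polish spaces, the Borel version of $\delta(c)$ is exactly the supremum of the gap, as the marginals range over all probabilities on $\sigma$-fields containing the Borel sets. This characterizes the costs of this type for which perfectness can be dropped. As an application, duality holds as soon as $c$ is upper semicontinuous in each of $n-1$ variables separately and the corresponding marginals are separable. The duality theorems of \cite{RIGO} are special cases, and their upper bounds on $c$ are not needed.
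\end{abstract}

\maketitle

\section{Introduction}

Fix $n\ge 2$ and probability spaces $(\X_i,\F_i,\mu_i)$, $i=1,\ldots,n$, and put
\begin{gather*}
\X=\X_1\times\cdots\times\X_n,\qquad\mathcal{H}=\F_1\otimes\cdots\otimes\F_n,\qquad m=\mu_1\times\cdots\times\mu_n.
\end{gather*}
Let $\Gamma$ be the set of couplings, that is, of probability measures on $\mathcal{H}$ whose $i$-th marginal is $\mu_i$ for each $i$. The integral of $\phi$ with respect to $P$ is written $P(\phi)$. A function on $\X_i$ is also regarded as a function on $\X$, and
\begin{gather*}
L=\{f_1+\cdots+f_n:\ f_i:\X_i\rightarrow\mathbb{R}\text{ is }\F_i\text{-measurable and }\mu_i\text{-integrable}\}.
\end{gather*}
Thus $P(f)=m(f)=\sum_i\mu_i(f_i)$ if $f=\sum_if_i\in L$ and $P\in\Gamma$.

Our costs are the elements of
\begin{gather*}
M=\{c:\X\rightarrow\mathbb{R}:\ c\text{ is }\mathcal{H}\text{-measurable and }c\ge g\text{ for some }g\in L\}.
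\end{gather*}
No upper bound is imposed. The primal and dual values of $c\in M$ are
\begin{gather*}
\alpha(c)=\inf\{P(c):P\in\Gamma\}\quad\text{and}\quad\beta(c)=\sup\{m(f):f\in L,\ f\le c\}.
\end{gather*}
They satisfy $-\infty<\beta(c)\le\alpha(c)\le+\infty$, and {\em duality holds} if they coincide. The maximization problem is covered by letting $\alpha^*(c)=-\alpha(-c)$ and $\beta^*(c)=-\beta(-c)$ when $-c\in M$.

The classical theorems obtain duality from regularity of the marginals. For $c$ lying between two elements of $L$, it was proved by Kellerer \cite{KEL} for tight marginals, and by Ramachandran and R\"uschendorf \cite{RR1995} when all marginals but one are perfect. For two Polish spaces, Beiglb\"ock and Schachermayer \cite{BS} replaced the upper bound with the existence of a coupling of finite cost; see also \cite{BLS}. Whether perfectness is needed at all was asked in \cite{RR2000}.

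Rigo \cite{RIGO} obtained duality from regularity of the cost instead, and his paper is the closest to ours. There $n=2$, and $c$ lies between two elements of $L$. The main result, \cite[Theorem 7]{RIGO}, concerns metric spaces. If $\mu_1$ is separable and $c$ is continuous in $x_1$, it gives $\alpha(c)=\beta(c)$ when $c$ is bounded above, or when $c$ is continuous in $x_2$ too. The same conclusion is stated for jointly upper semicontinuous $c$. The later papers \cite{RIGO2} and \cite{BACH} treat non-perfect marginals by admitting finitely additive couplings, which changes the primal problem. Here couplings remain $\sigma$-additive.

These conditions on $c$ are sufficient but not necessary. Our aim is to identify the feature of a cost which is responsible for a gap.

Given reals $r<s$, call a family $(z^t)_{t\in T}$ of points $z^t=(z^t_1,\ldots,z^t_n)\in\X$ an {\em $(r,s)$-diagonal} of $c$ if
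\begin{gather}\label{diag}
c(z^t)\le r\ \text{ for all }t,\qquad c(z_1^{t_1},\ldots,z_n^{t_n})\ge s\ \text{ for all distinct }t_1,\ldots,t_n.
\end{gather}
(``Distinct'' always means pairwise distinct.) The model is the family $z^t=(t,t)$ for the total variation cost $c(x,y)=1_{\{x\ne y\}}$. With $\sup\emptyset=0$, define
\begin{gather*}
\delta(c)=\sup\{s-r:\ c\text{ has an }(r,s)\text{-diagonal with }T\text{ uncountable}\}.
\end{gather*}

Our first result (Theorem \ref{main}) is that, on arbitrary probability spaces,
\begin{gather*}
\alpha(c)\le\beta(c)+\delta(c)\quad\text{for every }c\in M.
\end{gather*}
Null sets may be removed from the $\X_i$ before computing $\delta(c)$, and it is enough to use couplings having a density with respect to $m$. Theorems 3, 4, 7, 8 and 9 of \cite{RIGO} all follow. In the last three of them, upper semicontinuity in one variable alone (one whose marginal is separable) suffices for $\alpha(c)=\beta(c)$, the other space may be arbitrary, and every upper bound on $c$ can be deleted. Moreover, the result extends to $n$ marginals (Theorem \ref{usc} and Corollary \ref{metric}).

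Our second result (Theorem \ref{exact}) shows that every Borel diagonal does produce a gap. Let the $\X_i$ be Polish and let $c$ be Borel and bounded below. Define $\delta_B(c)$ like $\delta(c)$, using only {\em Borel diagonals}, namely those with $T=[0,1]$ and $t\mapsto z^t$ Borel. Then
\begin{gather*}
\sup\,\{\alpha(c)-\beta(c)\}=\delta_B(c),
\end{gather*}
the supremum being over all $\sigma$-fields $\F_i$ containing the Borel sets and all probabilities $\mu_i$ on them with $\beta(c)<\infty$. Hence, {\em perfectness can be dropped for $c$ if and only if $c$ has no Borel diagonal}. All proofs are within ZFC.

\section{Preliminaries}

We write $\mathcal{B}(S)$ for the Borel sets of a topological space $S$, and $\lambda$ for Lebesgue measure on $[0,1]$. A Borel probability on a metric space is {\em separable} if it is carried by a separable Borel set. A subset of a Polish space is {\em universally null} if it has outer measure $0$ for every finite Borel measure vanishing on singletons.

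A {\em rectangle} is a set $A=A_1\times\cdots\times A_n$ with $A_i\in\F_i$. It is {\em full} if $m(A)=1$. A subset of $\X$ is {\em negligible} if it is disjoint from some full rectangle. Countable unions of negligible sets are negligible.

The following three known facts are used only in Subsection \ref{submetric}.

\begin{itemize}
\item[(K)] Suppose each $\X_i$ is Polish and $\F_i=\mathcal{B}(\X_i)$. If $H\in\mathcal{H}$ is not negligible, then $P(H)>0$ for some $P\in\Gamma$. This is a consequence of Kellerer's theorem \cite{KEL}; see \cite[Proposition 2.1]{BGMS}.

\item[(M)] If $Z\subset[0,1]^n$ is Lebesgue null, there is an uncountable compact set $T\subset[0,1]$ such that $(t_1,\ldots,t_n)\notin Z$ for all distinct $t_1,\ldots,t_n\in T$ (Mycielski \cite{MYC}).

\item[(G)] There are two subsets of $[0,1]$ of equal cardinality, one universally null and the other of positive Lebesgue outer measure (Grzegorek \cite{GRZ}).
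\end{itemize}

Next, for $c\in M$, we introduce the auxiliary values
\begin{gather*}
\alpha_0(c)=\inf\{P(c):P\in\Gamma,\ P\ll m\},\\
\beta_0(c)=\sup\{m(f):f\in L,\ f\le c\ \ m\text{-a.s.}\}.
\end{gather*}
Clearly $\alpha(c)\le\alpha_0(c)$ and $\beta(c)\le\beta_0(c)\le\alpha_0(c)$. The plan is to prove that $\alpha_0=\beta_0$ on all of $M$, and then to compare $\beta_0$ with $\beta$. For two standard spaces, almost sure dual constraints and their comparison with pointwise ones are studied by Vershik, Zatitskiy and Petrov \cite{VZP}.

We need three lemmas. The first says that $\beta$ ignores negligible sets.

\begin{lemma}\label{trunc}
If $c\in M$, $f\in L$ and $f\le c$ on a full rectangle $A$, then $m(f)\le\beta(c)$.
\end{lemma}

\begin{proof}
Take $g=\sum_ig_i\in L$ with $g\le c$. For $k\ge 1$, let $f_i^k=f_i\wedge(g_i+k)$ on $A_i$ and $f_i^k=g_i-(n-1)k$ off $A_i$. Then $\sum_if_i^k\le f$ on $A$ and $\sum_if_i^k\le g$ off $A$. Hence $\sum_i\mu_i(f_i^k)\le\beta(c)$, and we let $k\rightarrow\infty$.
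\end{proof}

The second lemma serves to repair marginals at a bounded cost. For $p\in L_1(m)$, let $\pi_ip\in L_1(\mu_i)$ be the function obtained by integrating $p$ in all variables except $x_i$. Put $\gamma=1/(8n^2)$.

\begin{lemma}\label{repair}
Let $G\in\mathcal{H}$ satisfy $\pi_i1_G\ge 1-\gamma$ a.s.\ for each $i$, and let $h_i$ be a probability density with respect to $\mu_i$. There is $q\in L_1(m)$ such that $q\ge 0$, $q=0$ off $G$, and $\pi_iq=1+\gamma h_i$ a.s.\ for each $i$.
\end{lemma}

\begin{proof}
Let $E$ be the Banach space of those $e=(e_1,\ldots,e_n)\in\prod_iL_\infty(\mu_i)$ for which $\mu_1(e_1)=\cdots=\mu_n(e_n)$, with norm $\norm{e}=\max_i\norm{e_i}_\infty$. Define
\begin{gather*}
Re=e_1+\cdots+e_n-(n-1)\mu_1(e_1)\quad\text{and}\quad Se=\bigl(\pi_i(1_G\,Re)\bigr)_{i\le n}\in E.
\end{gather*}
Then $\pi_iRe=e_i$ and $\norm{Re}_\infty\le 2n\norm{e}$. Therefore $\norm{Se-e}\le 2n\gamma\norm{e}\le\norm{e}/2$, so that $S$ is invertible and $\norm{S^{-1}}\le 2$.

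Let $s_i=\pi_i1_G$ and $q_0=1_G\bigl(1+\gamma\sum_jh_j/s_j\bigr)$. The errors in the marginals of $q_0$ are
\begin{gather*}
e_i:=1+\gamma h_i-\pi_iq_0=1-s_i-\gamma\sum_{j\ne i}\pi_i(1_G\,h_j/s_j).
\end{gather*}
They have a common integral. Since $s_j\ge 1/2$, each term of the last sum lies in $[0,2]$. Thus $e\in E$ and $\norm{e}\le 2n\gamma$, which gives $\norm{RS^{-1}e}_\infty\le 8n^2\gamma=1$. As $q_0\ge 1_G$, the function $q=q_0+1_G\,RS^{-1}e$ has the required properties.
\end{proof}

The third lemma is a duality theorem in its own right. Its proof starts from a finitely additive coupling, a standard device (see \cite{RR1995}, \cite{RIGO2}), and passes through partial transports, as in \cite{BLS}. Lemma \ref{repair} is what allows these to be completed when $c$ is unbounded.

\begin{lemma}\label{ac}
$\alpha_0(c)=\beta_0(c)$ for every $c\in M$.
\end{lemma}

\begin{proof}
After subtracting an element of $L$, we may suppose $c\ge 0$. Call {\em weak coupling} any finitely additive probability $Q$ on $\mathcal{H}$ which has marginals $\mu_i$ and vanishes on the $m$-null sets. For such a $Q$, set $Q(c)=\sup_kQ(c\wedge k)$. It is enough to find a weak coupling with $Q(c)\le\beta_0(c)$, and to prove that
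\begin{gather}\label{weak}
\alpha_0(c)\le Q(c)\quad\text{for every weak coupling }Q.
\end{gather}

{\em Step 1: existence of $Q$.} On the bounded measurable functions, the functional
\begin{gather*}
\Phi(h)=\inf\{m(f):f\in L,\ f\ge h\ \ m\text{-a.s.}\}
\end{gather*}
is sublinear and satisfies $m(h)\le\Phi(h)\le\operatorname{ess\,sup}h$. Also, $\Phi(h)=m(h)$ if $h$ depends on one variable only. So every linear functional dominated by $\Phi$ is the integral with respect to a weak coupling. By the Hahn-Banach theorem, one of these functionals, say $Q_j$, agrees with $\Phi$ at $-(c\wedge j)$. Then
\begin{gather*}
Q_j(c\wedge k)\le Q_j(c\wedge j)=\beta_0(c\wedge j)\le\beta_0(c)\quad\text{for }j\ge k.
\end{gather*}
Any weak$^*$ cluster point $Q$ of $(Q_j)$ is a weak coupling with $Q(c)\le\beta_0(c)$.

{\em Step 2: a special case of \eqref{weak}.} Suppose $Q(c)<\infty$ and
\begin{gather}\label{unif}
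\lim_k\,\norm{\pi_i1_{\{c>k\}}}_{L_\infty(\mu_i)}=0\quad\text{for each }i.
\end{gather}
Fix $K$ such that Lemma \ref{repair} applies to $G=\{c\le K\}$. Given $\epsilon\in(0,1/3)$, take $k>(Q(c)+\epsilon)/\epsilon$ and let $h=c\wedge k$.

In $\prod_iL_1(\mu_i)\times\mathbb{R}$, consider the convex set of the points $(\pi_1p,\ldots,\pi_np,m(hp))$, where $p$ is a probability density with respect to $m$. Its closure contains $(1,\ldots,1,Q(h))$. Otherwise, separation would give $\phi_i\in L_\infty(\mu_i)$ and $a\in\mathbb{R}$ such that $\psi=\sum_i\phi_i+ah$ satisfies
\begin{gather*}
Q(\psi)<\inf_pm(\psi p)=\operatorname{ess\,inf}\psi,
\end{gather*}
which is impossible because $Q$ vanishes on the $m$-null sets. Hence, some density $p_0$ satisfies $\sum_i\mu_i(\abs{\pi_ip_0-1})<\epsilon$ and $m(hp_0)<Q(c)+\epsilon$. Define
\begin{gather*}
p_1=\frac{p_0}{\max(1,\pi_1p_0,\ldots,\pi_np_0)}\quad\text{and}\quad p=(1-\epsilon)\,1_{\{c\le k\}}\,p_1.
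\end{gather*}
Then $\pi_ip\le 1$ and $m(cp)\le Q(c)+\epsilon$. Furthermore,
\begin{gather*}
m(p_0-p_1)\le\sum_im\Bigl(p_0-\frac{p_0}{1\vee\pi_ip_0}\Bigr)=\sum_i\mu_i\bigl((\pi_ip_0-1)^+\bigr)<\epsilon
\end{gather*}
and $m(p_11_{\{c>k\}})\le m(hp_0)/k<\epsilon$. So $d:=1-m(p)$ lies in $[\epsilon,3\epsilon]$.

Take $q$ from Lemma \ref{repair}, with $h_i=(1-\pi_ip)/d$. Then $\pi_i\bigl(p+(d/\gamma)q\bigr)=1+d/\gamma$ for each $i$. After division by $1+d/\gamma$, we get the density of a coupling. Hence
\begin{gather*}
\alpha_0(c)\le m(cp)+(d/\gamma)\,m(cq)\le Q(c)+\epsilon+(3\epsilon/\gamma)\,K(1+\gamma).
\end{gather*}
Since $K$ does not depend on $\epsilon$, inequality \eqref{weak} holds under \eqref{unif}.

{\em Step 3: the general case of \eqref{weak}.} Suppose again $Q(c)<\infty$. As $c$ is finite, $\pi_i1_{\{c>k\}}\rightarrow 0$ pointwise. By Egorov's theorem, $\X_i$ has a countable measurable partition in which one cell is null and the convergence is uniform on every other cell. Let $C$ range over the rectangles whose sides are cells. Finitely many cells cover each $\X_i$ up to a set of arbitrarily small measure, and $Q$ has marginals $\mu_i$. Thus $\sum_CQ(C)=1$.

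Discard the $C$ with $Q(C)=0$. For the others, let $Q_C=Q(\cdot\mid C)$, and let $\mu_i^C$ be the marginals of $Q_C$. Since $\mu_i^C\le\mu_i/Q(C)$, these marginals are $\sigma$-additive, and their product $m^C$ satisfies $m^C\ll m$. Moreover $\sum_CQ(C)\mu_i^C=\mu_i$, because the inequality $\le$ holds and both sides have mass $1$.

An $m^C$-null set is contained in the union of an $m$-null set and the $n$ sets $\{d\mu_i^C/d\mu_i=0\}$. Hence $Q_C$ is a weak coupling of the $\mu_i^C$. Condition \eqref{unif} holds for these marginals. Indeed, $\mu_i^C$ is carried by one non-null cell, and the section of $\{c>k\}$ at $x_i$ has measure at most $Q(C)^{1-n}\,\pi_i1_{\{c>k\}}(x_i)$ under $\prod_{j\ne i}\mu_j^C$.

Given $\epsilon>0$, Step 2 now provides a coupling $P_C\ll m^C$ of the $\mu_i^C$ with $P_C(c)\le Q_C(c)+\epsilon$. Then $P=\sum_CQ(C)P_C$ belongs to $\Gamma$, $P\ll m$, and
\begin{gather*}
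P(c)\le\epsilon+\sum_C\sup_kQ\bigl(1_C\,(c\wedge k)\bigr)=\epsilon+\sup_k\sum_CQ\bigl(1_C\,(c\wedge k)\bigr)\le\epsilon+Q(c).\qedhere
\end{gather*}
\end{proof}

\section{Duality gaps without perfectness}

We first bound the gap on arbitrary spaces, and then compute its largest value for Borel costs.

\subsection{The abstract case}

A gap can always be located inside one rectangle.

\begin{lemma}\label{rect}
Let $c\in M$ and $u\ge 0$. If $\alpha_0(c)>\beta(c)+u$, there are a rectangle $B$ and reals $r,s$ with $s-r>u$ such that
\begin{gather}\label{bad}
m\bigl(B\cap\{c<s\}\bigr)=0\quad\text{and}\quad B\cap\{c\le r\}\text{ is not negligible}.
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{ac}, there is $f=\sum_if_i\in L$ such that $f\le c$ $m$-a.s.\ and $m(f)-u>\beta(c)$. By Lemma \ref{trunc}, the set $\{c<f-u\}$ is not negligible. It is covered by the countably many sets
\begin{gather*}
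\{f_1\ge q_1,\ldots,f_n\ge q_n,\ c\le r\},\quad\text{where }q_1,\ldots,q_n,r\in\mathbb{Q}\text{ and }r<\sum_iq_i-u.
\end{gather*}
One of them is not negligible. For that one, take $B=\prod_i\{f_i\ge q_i\}$ and $s=\sum_iq_i$.
\end{proof}

For a rectangle $A$, let $\delta(c,A)$ be defined like $\delta(c)$, using only diagonals with all $z^t\in A$. Thus $\delta(c,A)\le\delta(c)$.

\begin{theorem}\label{main}
For every $c\in M$ and every full rectangle $A$,
\begin{gather*}
\beta(c)\le\alpha(c)\le\alpha_0(c)\le\beta(c)+\delta(c,A).
\end{gather*}
In particular, duality holds if $c$ has no uncountable diagonal in some full rectangle.
\end{theorem}

\begin{proof}
Suppose the last inequality fails. Apply Lemma \ref{rect} with $u=\delta(c,A)$, and let
\begin{gather*}
N=B\cap\{c<s\}\quad\text{and}\quad H=A\cap B\cap\{c\le r\}.
\end{gather*}
Then $m(N)=0$ and $H$ is not negligible. By recursion on the countable ordinals $\xi<\omega_1$, we choose points $z^\xi\in H$ so that the following holds.

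\begin{itemize}
\item[(*)] For each $I\subset\{1,\ldots,n\}$ and all distinct $\xi_i$, $i\in I$, the section of $N$ obtained by fixing $x_i=z_i^{\xi_i}$ for $i\in I$ is null for $\prod_{j\notin I}\mu_j$.
\end{itemize}

\noindent When $I=\{1,\ldots,n\}$, this is understood to mean $(z_1^{\xi_1},\ldots,z_n^{\xi_n})\notin N$.

For $I=\emptyset$, condition (*) is just $m(N)=0$. Let $\zeta<\omega_1$, and suppose (*) holds for indices below $\zeta$. This involves countably many null sections. Take one of them and one of its free variables $x_j$. By Fubini's theorem, for $\mu_j$-almost every value of $x_j$, fixing that value too gives a null section. Let $N_j$ be the union of all the exceptional sets arising in this way in $\X_j$. Then $\mu_j(N_j)=0$. Since $H$ is not negligible, there is $z^\zeta\in H$ with $z_j^\zeta\notin N_j$ for every $j$. As $\zeta$ occurs at most once in a family of distinct indices, (*) now holds for indices up to and including $\zeta$. This completes the recursion.

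We have $c(z^\xi)\le r$ for each $\xi$. If $\xi_1,\ldots,\xi_n$ are distinct, the point $(z_1^{\xi_1},\ldots,z_n^{\xi_n})$ is in the rectangle $B$ but not in $N$, so its cost is at least $s$. Thus $(z^\xi)_{\xi<\omega_1}$ is an uncountable $(r,s)$-diagonal in $A$, contrary to $s-r>\delta(c,A)$.
\end{proof}

The abstract results of \cite{RIGO}, where $n=2$, now reduce to the pigeonhole principle. The assumption of \cite[Theorem 3]{RIGO} is that, for each $\epsilon>0$, a set $A_1$ of probability $1$ splits into countably many cells on which all the functions $c(\cdot,y)$ oscillate by at most $\epsilon$. In an uncountable diagonal in $A_1\times\X_2$, two indices $t\ne u$ have $z_1^t$ and $z_1^u$ in the same cell. Then $s\le c(z_1^u,z_2^t)\le r+\epsilon$, so that $\delta(c,A_1\times\X_2)\le\epsilon$, and the same is true of $-c$.

Similarly, let $H=\bigcup_k(C_k\times D_k)$ be a countable union of rectangles. A diagonal of $-1_H$ with two or more indices lies in $H$, and no two of its points lie in the same $C_k\times D_k$. Hence $\delta(-1_H)=0$. If almost every $x$ belongs to only finitely many $C_k$, the previous paragraph applies to $1_H$, the cells being determined by the finite set $\{k:x\in C_k\}$. This gives \cite[Theorem 4]{RIGO}.

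We turn to semicontinuity. A topology is {\em hereditarily Lindel\"of} if every family of open sets has a countable subfamily with the same union. A Borel probability $\mu$ is {\em $\tau$-additive} if $\mu(\bigcup_aO_a)=\sup_a\mu(O_a)$ for every upward directed family of open sets.

\begin{theorem}\label{usc}
Let $c\in M$, let $A$ be a full rectangle, and let $A_1,\ldots,A_{n-1}$ be equipped with topologies. Suppose that, on $A$, the cost $c$ is upper semicontinuous in each of $x_1,\ldots,x_{n-1}$ when the other variables are fixed. Then $\alpha_0(c)=\alpha(c)=\beta(c)$ in each of the following cases:

\begin{itemize}
\item[(i)] the $n-1$ topologies are hereditarily Lindel\"of;

\item[(ii)] $A_i=\X_i$, $\F_i=\mathcal{B}(\X_i)$ and $\mu_i$ is $\tau$-additive for each $i<n$.
\end{itemize}
In case (i), no relation between the topologies and the $\sigma$-fields is required.
\end{theorem}

\begin{proof}
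(i) We show that $\delta(c,A)=0$. Suppose $(z^t)_{t\in T}$ is an uncountable $(r,s)$-diagonal in $A$. For $i<n$, consider the open subsets of $A_i$ which contain $z_i^u$ for only finitely many $u\in T$. Their union is the union of countably many of them, so it contains $z_i^u$ for only countably many $u$. Hence there is $t\in T$ such that, for each $i<n$, every neighborhood of $z_i^t$ contains $z_i^u$ for infinitely many $u$. We claim that, for $k=0,\ldots,n-1$,
\begin{gather*}
c(z_1^t,\ldots,z_k^t,z_{k+1}^{t_{k+1}},\ldots,z_n^{t_n})\ge s\quad\text{for all distinct }t_{k+1},\ldots,t_n\in T.
\end{gather*}
For $k=0$ this is \eqref{diag}. Assume it for $k-1$, and fix distinct $t_{k+1},\ldots,t_n$. The set
\begin{gather*}
\bigl\{x\in A_k:\ c(z_1^t,\ldots,z_{k-1}^t,x,z_{k+1}^{t_{k+1}},\ldots,z_n^{t_n})\ge s\bigr\}
\end{gather*}
is closed and contains $z_k^u$ for all but finitely many $u$. So it contains $z_k^t$, and the claim follows. Taking $k=n-1$ and $t_n=t$, we get $c(z^t)\ge s>r$, a contradiction.

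(ii) If $\alpha_0(c)>\beta(c)$, take $B,r,s$ from Lemma \ref{rect} with $u=0$. Removing null sets from the sides of $B$ does not affect \eqref{bad}. For $i<n$, the measure $\mu_i(\cdot\cap B_i)$ is $\tau$-additive, hence carried by its support, and we may suppose that $B_i$ is contained in this support. Then a closed set containing almost every point of $B_i$ contains $B_i$. We may also suppose that $B_n\subset A_n$ and that, for every $x_n\in B_n$, one has $c(\cdot,x_n)\ge s$ a.s.\ on $\prod_{i<n}B_i$.

Fix $x_n\in B_n$. For almost every $(x_2,\ldots,x_{n-1})\in\prod_{1<i<n}B_i$, the inequality $c\ge s$ holds for almost every $x_1\in B_1$, and thus for every $x_1\in B_1$. Now fix an arbitrary $x_1\in B_1$ and repeat the argument for $x_2$, and so on. After $n-1$ steps we find $c\ge s$ everywhere on $B$. So $B\cap\{c\le r\}$ is empty, contrary to \eqref{bad}.
\end{proof}

\begin{example}\label{mono}
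Let $\X_i=\mathbb{R}$ for $i<n$, with arbitrary $\sigma$-fields and marginals. The Sorgenfrey topologies on $\mathbb{R}$ are hereditarily Lindel\"of. So is the topology formed by $\emptyset$, $\mathbb{R}$ and all the half-lines $(a,\infty)$ and $[a,\infty)$, and so is its mirror image. Suppose that, for each $i<n$, the measurable cost $c$ is right-continuous, or left-continuous, or nondecreasing, or nonincreasing in $x_i$. The alternative may depend on $i$, but not on the values of the other variables. Then Theorem \ref{usc} gives $\alpha(c)=\beta(c)$ if $c\in M$, and $\alpha^*(c)=\beta^*(c)$ if $-c\in M$.

It is essential that $c$ be finite, as a variant of a standard example shows (see \cite{BS}). On $[0,1]^2$, with marginals $\lambda$, let $c(x,y)=0$ for $x>y$ and $c(x,y)=\infty$ otherwise. This cost is monotone and upper semicontinuous. No coupling is carried by $\{x>y\}$, so $\alpha(c)=\infty$. Integrating $f_1(y+\epsilon)+f_2(y)\le 0$ and letting $\epsilon\rightarrow 0$ gives $\beta(c)=0$.
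\end{example}

\subsection{The metric case}\label{submetric}

Separable metric spaces are hereditarily Lindel\"of. Hence Theorem \ref{usc}, applied to $c$ and to $-c$, yields the following.

\begin{corollary}\label{metric}
For $i<n$, let $\mu_i$ be a separable Borel probability on a metric space $\X_i$, and let $(\X_n,\F_n,\mu_n)$ be arbitrary.

\begin{itemize}
\item[(i)] If $c\in M$ is upper semicontinuous in each of $x_1,\ldots,x_{n-1}$ separately, then $\alpha(c)=\beta(c)$.

\item[(ii)] If $-c\in M$ and $c$ is lower semicontinuous in each of $x_1,\ldots,x_{n-1}$ separately, then $\alpha^*(c)=\beta^*(c)$.
\end{itemize}
\end{corollary}

For $n=2$, up to exchanging the two spaces, this contains \cite[Theorems 7--9]{RIGO}. In those theorems $c$ may be measurable only on a full rectangle. It suffices to work on that rectangle, since the proof of Lemma \ref{trunc} does not use the measurability of $c$.

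We now come to the converse of Theorem \ref{main}.

\begin{theorem}\label{exact}
Let $\X_1,\ldots,\X_n$ be Polish spaces, and let $c:\X\rightarrow\mathbb{R}$ be Borel and bounded below.

\begin{itemize}
\item[(i)] For all $\sigma$-fields $\F_i\supset\mathcal{B}(\X_i)$ and all probabilities $\mu_i$ on $\F_i$,
\begin{gather*}
\alpha(c)\le\alpha_0(c)\le\beta(c)+\delta_B(c).
\end{gather*}

\item[(ii)] Suppose $c$ has a Borel $(r,s)$-diagonal. Then each $\X_i$ admits a finer separable metrizable topology, and a probability $\mu_i$ on its Borel $\sigma$-field $\F_i$, such that
\begin{gather*}
\beta(c)\le r\quad\text{and}\quad P(c\ge s)=1\ \text{ for every }P\in\Gamma.
\end{gather*}
\end{itemize}
Consequently, $\delta_B(c)$ is the supremum of $\alpha(c)-\beta(c)$ over all choices in (i) with $\beta(c)<\infty$. Duality holds for all choices in (i) if and only if $c$ has no Borel diagonal.
\end{theorem}

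Part (ii) rests on a construction which does not involve the cost. We build $n$ probabilities on one set which no coupling can bring together, although the dual problem cannot tell them apart. The first step adapts the idea, due to Ku\v{c}era \cite{KUC} and G\'acs \cite{GACS}, of coding an arbitrary sequence into a point of a closed set of positive measure. The second step matches a non-null set with a universally null one, a known way of using (G); see for instance \cite{ZOB}.

\begin{lemma}\label{spaces}
There are a set $S\subset[0,1]$, a compact metric space $U$, injective maps $u_j:S\rightarrow U$, and probabilities $\nu_j$ on the $\sigma$-fields $\mathcal{E}_j=\sigma(u_j)\supset\mathcal{B}(S)$, $j=1,\ldots,n$, such that:

\begin{itemize}
\item[(a)] under every coupling of $\nu_1,\ldots,\nu_n$, the $n$ coordinates are a.s.\ distinct;

\item[(b)] if $h_j:S\rightarrow\mathbb{R}$ is $\mathcal{E}_j$-measurable and $\nu_j$-integrable for each $j$, then $\sum_jh_j(t)\ge\sum_j\nu_j(h_j)$ for some $t\in S$.
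\end{itemize}
\end{lemma}

\begin{proof}
{\em Step 1: coding.} For $k\ge 1$, define recursively
\begin{gather*}
N_k=2^{n(\ell_1+\cdots+\ell_{k-1})}\quad\text{and}\quad\ell_k=(2^{n+k}N_k)^2.
\end{gather*}
Let $W=\prod_k\{1,\ldots,\ell_k\}$. Let $V$ be the set of the $0$-$1$ arrays $v=(v(k,i,l))$ indexed by $k\ge 1$, $1\le i\le n$ and $1\le l\le\ell_k$. Both are products of finite sets. We give them the product topologies and the products $\lambda_W$, $\lambda_V$ of the uniform distributions. Define continuous maps $D_i:W\times V\rightarrow\{0,1\}^{\mathbb{N}}$ by
\begin{gather*}
D_i(w,v)=\bigl(v(k,i,w(k))\bigr)_{k\ge 1}.
\end{gather*}
For two sequences, write $y\sim y'$ if they differ in only finitely many places.

A {\em $k$-cylinder} is a subset of $V$ obtained by prescribing all the entries with first index less than $k$. There are $N_k$ of them. Fix $j$, a Borel set $F\subset V$ and $\mathbf{w}=(w_1,\ldots,w_n)\in W^n$. For a $k$-cylinder $C$ and bits $b=(b_i)_{i\ne j}$, put
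\begin{gather*}
C_b=\{v\in C:\ v(k,i,w_i(k))=b_i\text{ for all }i\ne j\},\\
e_{j,k}(F,\mathbf{w})=\max_{C,\,b}\,\abs{\lambda_V(F\mid C_b)-\lambda_V(F\mid C)}.
\end{gather*}
Note that $e_{j,k}(F,\mathbf{w})$ does not depend on $w_j$. The density of $\lambda_V(\cdot\mid C_b)$ with respect to $\lambda_V(\cdot\mid C)$ is $\prod_{i\ne j}\bigl(1+(-1)^{b_i+v(k,i,w_i(k))}\bigr)$. Expanding this product,
\begin{gather*}
e_{j,k}(F,\mathbf{w})\le\sum_C\sum_J\,\Bigl|\int_F\,\prod_{i\in J}(-1)^{v(k,i,w_i(k))}\,\lambda_V(dv\mid C)\Bigr|,
\end{gather*}
where $J$ ranges over the nonempty subsets of $\{1,\ldots,n\}\setminus\{j\}$. Fix $C$ and $J$. As $(w_i(k))_{i\in J}$ varies, the integrands form an orthonormal system in $L_2(\lambda_V(\cdot\mid C))$ with $\ell_k^{\abs{J}}\ge\ell_k$ elements. By the inequalities of Bessel and Cauchy-Schwarz, the mean of the corresponding term under $\lambda_W^n$ is at most $\ell_k^{-1/2}$. So the mean of $e_{j,k}(F,\cdot)$ is at most $N_k2^n\ell_k^{-1/2}=2^{-k}$. Therefore, for almost every $(w_i)_{i\ne j}$,
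\begin{gather}\label{sum}
\sum_ke_{j,k}(F,\mathbf{w})<\infty.
\end{gather}
We claim the following.

\begin{itemize}
\item[(**)] Suppose $F$ is closed, $\lambda_V(F)>0$ and \eqref{sum} holds. Given any $y_i\in\{0,1\}^{\mathbb{N}}$, $i\ne j$, there is $v\in F$ such that $D_i(w_i,v)\sim y_i$ for all $i\ne j$.
\end{itemize}

\noindent Take $k_0$ such that $\sum_{k\ge k_0}e_{j,k}(F,\mathbf{w})<\lambda_V(F)$, and a $k_0$-cylinder $C^{k_0}$ with $\lambda_V(F\mid C^{k_0})\ge\lambda_V(F)$. Given a $k$-cylinder $C^k$, let $b_i=y_i(k)$. The set $C^k_b$ is a union of $(k+1)$-cylinders, and one of them, $C^{k+1}$, satisfies
\begin{gather*}
\lambda_V(F\mid C^{k+1})\ge\lambda_V(F\mid C^k_b)\ge\lambda_V(F\mid C^k)-e_{j,k}(F,\mathbf{w}).
\end{gather*}
Thus every $C^k$ meets $F$. By compactness there is $v\in F\cap\bigcap_kC^k$, and $D_i(w_i,v)$ agrees with $y_i$ from place $k_0$ on. This proves (**).

{\em Step 2: a universally null set of labels.} By (G) and the isomorphism theorems for Borel spaces and measures \cite[15.6 and 17.41]{KEC}, there are a universally null set $\Theta\subset\{0,1\}^{\mathbb{N}}$ and a set $W_0\subset W$ of positive outer measure which have the same cardinality. Closing $W_0$ under $\sim$ does not change its cardinality, so we suppose it closed under $\sim$. Then $W_0$ has outer measure $1$. Indeed, if $E\supset W_0$ is Borel, the points whose whole $\sim$-class lies in $E$ form a Borel tail set containing $W_0$, and the zero-one law applies. By Fubini's theorem, choosing one coordinate at a time, $W_0^n$ meets every Borel subset of $W^n$ of positive measure.

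Fix a bijection $\theta:W_0\rightarrow\Theta$. The set $\Theta^*=\{y:y\sim y'\text{ for some }y'\in\Theta\}$ is a countable union of translates of $\Theta$, so it is universally null.

{\em Step 3: the set $S$.} Let $U=[0,1]\times W\times V$ and $\Lambda=\lambda\times\lambda_W\times\lambda_V$. Call an $n$-tuple $(E_1,\ldots,E_n)$ of Borel subsets of $U$ {\em large} if, for $t$ in a set of positive Lebesgue measure, all the $n$ sections at $t$ have positive $\lambda_W\times\lambda_V$ measure. We construct $S$ and maps $u_j(t)=(t,w_j(t),v_j(t))$ such that
\begin{gather}
w_i(t)\in W_0\ \text{ and }\ D_i(w_i(t),v_j(t))\sim\theta(w_i(t))\quad\text{for all }t\in S\text{ and }i\ne j;\label{code}\\
\text{for each large tuple, some }t\in S\text{ satisfies }u_j(t)\in E_j\text{ for all }j.\label{hit}
\end{gather}

Each $E_j$ is exhausted, up to a null set, by an increasing sequence of compact subsets. So every large tuple contains a large tuple of compact sets, and only the latter need be considered in \eqref{hit}. Enumerate them as $(E_1^\xi,\ldots,E_n^\xi)$, $\xi<\mathfrak{c}$, where $\mathfrak{c}$ is the initial ordinal of the continuum.

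At stage $\xi$, let $F_j(t,w)=\{v:(t,w,v)\in E_j^\xi\}$, a closed subset of $V$. Let $Z$ be the Borel set of those $(t,\mathbf{w})\in[0,1]\times W^n$ such that, for every $j$,
\begin{gather*}
\lambda_V\bigl(F_j(t,w_j)\bigr)>0\quad\text{and}\quad\sum_ke_{j,k}\bigl(F_j(t,w_j),\mathbf{w}\bigr)<\infty.
\end{gather*}
The first conditions hold together on a set of measure
\begin{gather*}
\int_0^1\prod_j\lambda_W\bigl\{w:\lambda_V(F_j(t,w))>0\bigr\}\,dt>0.
\end{gather*}
The second ones hold almost everywhere, by \eqref{sum} applied for fixed $(t,w_j)$. Hence $Z$ has positive measure. By Step 2, there is $\mathbf{w}\in W_0^n$ such that $\{t:(t,\mathbf{w})\in Z\}$ has positive Lebesgue measure, and therefore cardinality $\mathfrak{c}$. Choose $t_\xi$ in this set, different from all the points chosen at earlier stages. For each $j$, use (**) to find $v_j\in F_j(t_\xi,w_j)$ with $D_i(w_i,v_j)\sim\theta(w_i)$ for all $i\ne j$, and put $u_j(t_\xi)=(t_\xi,w_j,v_j)$. Then \eqref{code} and \eqref{hit} hold with $S=\{t_\xi:\xi<\mathfrak{c}\}$.

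By \eqref{hit} with $E_1=\cdots=E_n$, each $u_j(S)$ has $\Lambda$-outer measure $1$. So the formula $\nu_j(u_j^{-1}(E))=\Lambda(E)$, $E\in\mathcal{B}(U)$, defines a probability on $\mathcal{E}_j$. Since the first component of $u_j(t)$ is $t$, the map $u_j$ is injective and $\mathcal{E}_j\supset\mathcal{B}(S)$.

{\em Step 4: proof of (a).} Let $P$ be a coupling of $\nu_1,\ldots,\nu_n$ and let $i\ne j$. The set $\Delta=\{t_i=t_j\}\subset S^n$ and the map $\Psi=D_i(w_i(t_i),v_j(t_j))$ are measurable for $\mathcal{E}_1\otimes\cdots\otimes\mathcal{E}_n$. Define a finite Borel measure on $\{0,1\}^{\mathbb{N}}$ by $\eta(E)=P(\Delta\cap\{\Psi\in E\})$. By \eqref{code}, $\Psi\sim\theta(w_i(t_i))$ on $\Delta$. Since $\theta$ is injective, for each $y$ the variable $w_i(t_i)$ takes only countably many values on $\Delta\cap\{\Psi=y\}$. Its law under $P$ is $\lambda_W$, which vanishes on singletons. Hence $\eta$ vanishes on singletons, and there is a Borel set $E\supset\Theta^*$ with $\eta(E)=0$. As $\Psi\in\Theta^*$ on $\Delta$, we get $P(\Delta)=\eta(E)=0$.

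{\em Step 5: proof of (b).} Write $h_j=H_j\circ u_j$, with $H_j:U\rightarrow\mathbb{R}$ Borel and $\Lambda$-integrable. For $t$ in a Borel set of measure $1$, all the integrals $a_j(t)=\int H_j(t,\cdot)\,d(\lambda_W\times\lambda_V)$ exist and are finite. Moreover $\lambda(a_j)=\nu_j(h_j)$, so the set $T=\{t:\sum_ja_j(t)\ge\sum_j\nu_j(h_j)\}$ has positive measure. It follows that the sets
\begin{gather*}
E_j=\{(t,w,v):\ t\in T,\ H_j(t,w,v)\ge a_j(t)\}
\end{gather*}
form a large tuple. The point $t\in S$ given by \eqref{hit} satisfies $\sum_jh_j(t)\ge\sum_ja_j(t)\ge\sum_j\nu_j(h_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Every uncountable Borel subset of $[0,1]$ is Borel isomorphic to $[0,1]$. So any such set may serve as the index set of a Borel diagonal.

(i) Restricting the $\mu_i$ to the Borel sets can only increase $\alpha_0(c)$ and decrease $\beta(c)$. In fact, a Borel density which defines a coupling of the restrictions also defines a coupling of the $\mu_i$, with the same cost. We may thus assume $\F_i=\mathcal{B}(\X_i)$.

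Suppose $\alpha_0(c)>\beta(c)+\delta_B(c)$, and apply Lemma \ref{rect} with $u=\delta_B(c)$. Let $H=B\cap\{c\le r\}$. By (K), there is $P\in\Gamma$ with $P(H)>0$. Take a Borel map $t\mapsto z^t$ from $[0,1]$ into $H$ which carries $\lambda$ to $P(\cdot\mid H)$. The point $(z_1^{t_1},\ldots,z_n^{t_n})$ always lies in $B$. Its law under $\lambda^n$ is the product of the marginals of $P(\cdot\mid H)$, which is absolutely continuous with respect to $m$. By \eqref{bad},
\begin{gather*}
\lambda^n\bigl\{(t_1,\ldots,t_n):\ c(z_1^{t_1},\ldots,z_n^{t_n})<s\bigr\}=0.
\end{gather*}
Now (M) gives a Borel $(r,s)$-diagonal, contrary to $s-r>\delta_B(c)$.

(ii) Let $(z^t)$ be a Borel $(r,s)$-diagonal. A Borel map from $[0,1]$ to a Polish space is constant or injective on some uncountable Borel set. This is clear if some fiber is uncountable, and otherwise follows from the Lusin-Novikov theorem \cite[18.10]{KEC}. Applying this $n$ times and reindexing, we may suppose that $t\mapsto z_i^t$ is injective on $[0,1]$ for $i$ in a set $I$, and constant for $i\notin I$.

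Take $S$, $U$, $u_i$, $\nu_i$ from Lemma \ref{spaces}. For $i\notin I$, keep the topology of $\X_i$. For $i\in I$, add an isolated point $*$ to $U$, and define $\psi_i:\X_i\rightarrow U\cup\{*\}$ by
\begin{gather*}
\psi_i(z_i^t)=u_i(t)\ \text{ for }t\in S,\qquad\psi_i=*\ \text{ outside }Y_i:=\{z_i^t:t\in S\}.
\end{gather*}
Give $\X_i$ the topology induced by the embedding $x\mapsto(x,\psi_i(x))$ into $\X_i\times(U\cup\{*\})$. It is separable, metrizable and finer than the original one, and its Borel $\sigma$-field $\F_i$ is generated by $\psi_i$ and the original Borel sets. In particular $Y_i\in\F_i$, and $t\mapsto z_i^t$ is a bimeasurable bijection from $(S,\mathcal{E}_i)$ onto $Y_i$. For every $i$, let $\mu_i$ be the image of $\nu_i$ under $t\mapsto z_i^t$.

Let $f\in L$ and $f\le c$. By (b), applied to $h_i(t)=f_i(z_i^t)$, there is $t\in S$ such that
\begin{gather*}
m(f)=\sum_i\nu_i(h_i)\le f(z^t)\le c(z^t)\le r.
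\end{gather*}
Hence $\beta(c)\le r$. Next, let $P\in\Gamma$. For $i\in I$, the equation $x_i=z_i^{t_i}$ determines $P$-a.s.\ a random element $t_i$ of $(S,\mathcal{E}_i)$ with law $\nu_i$. For $i\notin I$, adjoin an independent $t_i$ with law $\nu_i$; the same equation then holds trivially. By (a), the indices $t_1,\ldots,t_n$ are a.s.\ distinct. So \eqref{diag} gives $P(c\ge s)=1$.

Finally, (ii) yields $\alpha(c)-\beta(c)\ge s-r$, while point masses yield a gap equal to $0$. Together with (i), this proves the last two assertions.
\end{proof}

We end with some applications of Theorem \ref{exact}. By the {\em largest gap} of $c$ we mean the supremum in that theorem.

\vspace{0.2cm}

\begin{itemize}

\item Let $n=2$ and $\X_1=\X_2=\mathbb{R}^d$. Consider the cost $c(x,y)=1_{\{\abs{x-y}>\epsilon\}}$ associated with the Prokhorov distance, where $\epsilon>0$ and the norm is Euclidean. Its largest gap is $0$ if $d=1$ and is $1$ if $d\ge 2$. For $d\ge 2$, the points $x_t=(t,0,\ldots,0)$ and $y_t=(t,\epsilon,0,\ldots,0)$ form a Borel $(0,1)$-diagonal. For $d=1$, an uncountable diagonal $(x_t,y_t)$ would contain three indices with $x_t<x_u<x_v<x_t+\epsilon$. The interval $[y_u-\epsilon,y_u+\epsilon]$ contains $x_u$, hence also $x_t$ or $x_v$, contrary to \eqref{diag}.

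\vspace{0.2cm}

\item The same change between $d=1$ and $d\ge 2$ occurs for the cost $1_{\{x\not\le y\}}$ of stochastic domination, with the coordinatewise order. Use Example \ref{mono} for $d=1$, and $x_t=y_t=(t,-t,0,\ldots,0)$ for $d\ge 2$.

\vspace{0.2cm}

\item On $[0,1]^n$, the cost $1_{\{x_{n-1}\ne x_n\}}$ has largest gap $1$. Hence, in Corollary \ref{metric}(i), the number $n-1$ cannot be lowered, and ``upper'' cannot be replaced by ``lower''. For $n=2$, this cost is the indicator of a countable union of rectangles. So the unrestricted duality asked about in \cite{RR2000} fails, and so does its special case raised in \cite[Section 1]{RIGO}.

\vspace{0.2cm}

\item The criterion can be tested on tight marginals. Namely, the largest gap of $c$ is $0$ if and only if $\alpha_0(c)=\alpha(c)$ for all probabilities $\mu_i$ on the original Borel $\sigma$-fields. If $\delta_B(c)=0$, this equality is contained in Theorem \ref{exact}(i). If $(z^t)$ is a Borel $(r,s)$-diagonal and $\mu_i$ is the image of $\lambda$ under $t\mapsto z_i^t$, then $\alpha(c)\le r<s\le\alpha_0(c)$.

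\vspace{0.2cm}

\item The absence of Borel diagonals is necessary for duality to hold for all marginals at once. It is not necessary for one given choice of marginals, as the perfect case \cite{RR1995} shows.

\end{itemize}

\end{document}
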